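# Honest SCoRE sets: Sharp rates for simultaneous inference on excursion sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telschow, Ren and Schwartzman determined the limiting coverage of Simultaneous COnfidence Region of Excursion (SCoRE) sets for a fixed target function and a fixed quantile. For estimators that admit a Gaussian approximation, we replace this limit by a non-asymptotic bound with a sharp exponent. We then construct a data-driven quantile that is valid uniformly over all bounded target functions. Suppose that the target crosses its levels regularly, the noise has Hölder exponent $H$ and the noise level is $\tau$. Then our quantile differs from the oracle quantile by at most $\tau^{\min\{1,H/(1-H)\}}$, up to logarithms. For every $H<1$ we show that no uniformly valid procedure improves this exponent, and that the usual calibration on thickened preimages has an error of order at least $\tau^H$. For the mean of $N$ curves with Ornstein–Uhlenbeck noise, the coverage error thus drops from $N^{-1/4}$ to nearly $N^{-1/2}$.

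## 1 Introduction

In the theory of Neyman (1937), a confidence set keeps its level at every value of the parameter. Asymptotic constructions often deliver less. Their coverage converges for each fixed parameter, but no sample size is large enough for all parameters at once. Following Li (1989), a confidence set whose validity is uniform is called *honest*.

The distinction matters for excursion sets. Let $\hat\mu$ estimate a function $\mu$ with error approximately $\tau\sigma G$, and let $\mathcal A,\mathcal B$ be families of level functions. SCoRE sets estimate $\{\mu>a\}$ by $\{\hat\mu>a+q\tau\sigma\}$ and $\{\mu<b\}$ by $\{\hat\mu<b-q\tau\sigma\}$. Theorem 1 of Telschow, Ren and Schwartzman (2023), hereafter TRS, concerns the probability that all these estimates lie inside their targets. It states that this probability converges to the distribution function of a supremum $\mathfrak T(G)$ over the points where $\mu$ meets a level.

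The theorem gives no rate. Its limit also depends discontinuously on the unknown $\mu$, so a consistent estimate of the oracle quantile need not be honest. TRS list honest and adaptive SCoRE sets among their open problems.

**Our Contributions.** We determine how fast the oracle distribution is approached, and how closely an honest procedure can follow it.

- Theorem 1 is a non-asymptotic version of the theorem of TRS.
- Theorem 2, our main result, replaces the oracle quantile by an honest data-driven one. The procedure is not given the roughness of the noise or the way in which $\mu$ meets the levels.
- Theorem 3 shows that the exponents in both results are sharp.

The table gives the rates, omitting logarithms and the error of the Gaussian approximation. Here $\kappa$ is a margin exponent, which equals $H$ for regular crossings.

| | General target | Regular crossings |
|---|---|---|
| Coverage error at the oracle quantile | $\tau^{\kappa/(1-\kappa)}$ | $\tau^{H/(1-H)}$ |
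| Excess of the best honest quantile | $\tau^{\kappa}$ | $\tau^{\min\{1,H/(1-H)\}}$ |

The last entry requires a new calibration. The usual one takes the supremum of the noise over a strip of width about $\tau$ around the estimated level set, and this costs $\tau^H$. We also use the increments of $\hat\mu$. They show that the level set is much thinner than the strip, although its position inside the strip remains unknown.

Our assumptions require a Gaussian approximation on the whole domain. TRS also allow non-Gaussian limits and limit theorems that hold only near the levels. We do not treat these cases.

**Connections to the Literature.** The limit theorem of TRS extends that of Sommerfeld, Sain and Schwartzman (2018). Maullin-Sapey and Telschow (2025) extend the theory to piecewise continuous limit processes. These results concern a fixed target. Coverage rates for level sets of kernel density estimators were obtained by Mammen and Polonik (2013) and Qiao and Polonik (2019). We are not aware of earlier sharp rates for the theorem of TRS or for its honest calibration.

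Calibration on a thickened preimage is used in Section 3.3 of TRS and by Dette, Kokot and Aue (2020). It corresponds to the contact set methods of Andrews and Soares (2010) and Chernozhukov, Lee and Rosen (2013).

The principle of maximizing over a preliminary confidence set is due to Berger and Boos (1994). Romano, Shaikh and Wolf (2014) apply it to moment inequalities with a coordinatewise confidence set. What we add is the constraint on increments, the analysis of the level sets that it permits, and the lower bounds.

Several tools are borrowed. Balancing a drift against the modulus of the noise is familiar from Kim and Pollard (1990). Gaussian approximation of non-centred suprema was studied by Chernozhukov, Chetverikov and Kato (2016). Our comparison lemma uses the interpolation of Plackett (1954); a related bound follows from Theorem 1.2 of Fang et al. (2023). The application to sample means uses the recent Berry–Esseen bound for arbitrary covariance of Lopes and Masini (2026); see also Chernozhukov et al. (2026).

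**Organization of the Article.** Section 2 fixes notation. Section 3 states the assumptions and the upper bounds, and Section 4 the lower bounds. Section 5 treats functional means and Section 6 discusses limitations. The proofs are in Appendices A–D.

## 2 Notations and Definitions

Let $S$ be a nonempty set, $\mu\in\ell^\infty(S)$, and let $\mathcal A,\mathcal B$ be arbitrary sets of functions $S\to[-\infty,\infty]$. We are given a noise level $\tau>0$, an estimator $\hat\mu$ of $\mu$, and a positive estimator $\hat\sigma$ of a scale function $\sigma$. The choice $\hat\sigma=\sigma$ is allowed. We write $\|\cdot\|$ for the supremum norm and put
$$G_N=\frac{\hat\mu-\mu}{\tau\hat\sigma}.$$
If an event is not measurable, lower bounds refer to its inner probability and upper bounds to its outer probability.

**Definition 1 (Coverage Event).** Put $\mathcal U_f=\{\mu>f\}$ and $\mathcal L_f=\{\mu<f\}$. Define $\hat{\mathcal U}_f,\hat{\mathcal L}_f$ in the same way from $\hat\mu$. The coverage event is
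$$\Omega(q)=\big\{\forall a\in\mathcal A\ \forall b\in\mathcal B:\ \hat{\mathcal U}_{a+q\tau\hat\sigma}\subseteq\mathcal U_a\ \wedge\ \hat{\mathcal L}_{b-q\tau\hat\sigma}\subseteq\mathcal L_b\big\}.$$

To treat both directions together, let $I=S\times\{+,-\}$. Error processes are extended to $I$ by $g(s,\pm)=\pm g(s)$, and scale functions by $\sigma(s,\pm)=\sigma(s)$.

**Definition 2 (Gaps).** For $\nu\in\ell^\infty(S)$, with $\inf\emptyset=\infty$, put
$$\Delta_\nu(s,+)=\inf\{a(s)-\nu(s):a\in\mathcal A,\ a(s)\ge\nu(s)\},$$
$$\Delta_\nu(s,-)=\inf\{\nu(s)-b(s):b\in\mathcal B,\ b(s)\le\nu(s)\}.$$
The two-sided gaps of $\mu$ are $\bar\Delta(s,+)=\inf_{a\in\mathcal A}|a(s)-\mu(s)|$ and $\bar\Delta(s,-)=\inf_{b\in\mathcal B}|b(s)-\mu(s)|$.

Write $D_\nu=\Delta_\nu/(\tau\sigma)$, $\hat D_\nu=\Delta_\nu/(\tau\hat\sigma)$ and $T_D(g)=\sup_I(g-D)$. The inclusion for $a$ in Definition 1 says that $\hat\mu(s)\le a(s)+q\tau\hat\sigma(s)$ whenever $\mu(s)\le a(s)$. Taking the infimum over $a$, and arguing likewise for $b$, gives
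$$\Omega(q)=\{T_{\hat D_\mu}(G_N)\le q\}.\tag{1}$$

Let $G$ be a centred Gaussian process on $S$ with unit variance. Its canonical pseudometric, on $S$ or on $I$, is $d(i,j)=\|G(i)-G(j)\|_{L^2}$.

**Definition 3 (Generalized Preimage and Margin).** With closures taken for $d$, put
$$\Gamma=\bigcap_{\eta>0}\mathrm{cl}\{\Delta_\mu\le\eta\}\subseteq I,\qquad \mathfrak T(G)=\sup_\Gamma G.$$
If $\Gamma\neq\emptyset$, the margin functions are
$$\omega(x)=\sup\{d(i,\Gamma):\Delta_\mu(i)\le x\},\qquad \bar\omega(x)=\sup\{d(i,\Gamma):\bar\Delta(i)\le x\},$$
where an empty supremum is $0$. Note that $\omega\le\bar\omega$.

If $S$ is a compact metric space on which $d$ is continuous, $\mathfrak T(G)$ is the statistic $\mathfrak T_{\mathcal A,\mathcal B}(G)$ of TRS. We fix $\alpha\in(0,1/2)$. When $\Gamma\ne\emptyset$, the *oracle quantile* $q_\alpha>0$ is the $(1-\alpha)$-quantile of $\mathfrak T(G)$.

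## 3 A Non-Asymptotic SCoRE Set Theorem

### 3.1 Assumptions

The accuracy of the Gaussian approximation is described by a number $\rho\in[\tau,e^{-1}]$. Put $L=\log(1/\rho)$, fix $C_0\ge1$, and let $K_0=C_0L^{C_0}$.

Let $\hat G$ be a bootstrap process which, given the data, is centred Gaussian with unit variance. Denote its conditional law by $\hat{\mathbb P}$ and its canonical pseudometric by $\hat d$. For a number $k\in[1,K_0]$, the set of *plausible errors* is
$$\hat{\mathcal E}=\big\{e\in\ell^\infty(S):\ \|e\|\le k,\ \ |e(s)-e(t)|\le k(\hat d(s,t)+\rho)\ \text{ for all }s,t\in S\big\}.$$

**(B1)** We have $C_0^{-1}\le\sigma\le C_0$. For $0<r\le1$, the space $(S,d)$ is covered by at most $(\rho r)^{-C_0}$ balls of radius $r$.

**(B2)** For every $f:I\to(-\infty,\infty]$,
$$\big|\mathbb P[G_N\le f\text{ on }I]-\mathbb P[G\le f\text{ on }I]\big|\le K_0\rho.$$

**(B3)** On an event $\mathcal G$ of probability at least $1-K_0\rho$, the space $(S,\hat d)$ satisfies the covering bound in (B1), and
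$$G_N\in\hat{\mathcal E},\qquad\|\hat\sigma/\sigma-1\|\le K_0\rho,\qquad|\hat d^2-d^2|\le K_0\rho\,(d^2+\rho)\ \text{ on }I\times I.$$

We use versions of $G$ and $\hat G$ whose paths are uniformly continuous for their canonical pseudometrics.

*Remark 1.* These conditions quantify a uniform limit theorem. Suppose that $G_N\rightsquigarrow G$ in $\ell^\infty(S)$, $\tau\to0$, the covering numbers are polynomial, and $\sigma$ and the covariance are known. Take $k=L$ and $C_0$ large. For each small fixed $\rho$, (B2) and (B3) then hold for large $N$, by Lemma 1, bounded Lipschitz convergence and the Portmanteau theorem. Hence they hold along some sequence $\rho_N\to0$. A limit process is not required, however: $S$ and $G$ may change with $N$.

The sharpest bound needs two further conditions. The objects in them are regarded as fixed.

**(R1)** $S$ is a compact subset of a Euclidean space and $\mathcal A\cup\mathcal B$ is finite. For $c\in\mathcal A\cup\mathcal B$, the function $\mu-c$ is real-valued and continuous. Its zero set $Z_c$ lies in the interior of $S$, and near $Z_c$ it is $C^2$ with nonvanishing gradient. The sets $Z_c$ are pairwise disjoint and not all empty. The same function may belong to both $\mathcal A$ and $\mathcal B$.

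**(R2)** There are $H\in(0,1]$ and a Lipschitz field $M$ of positive definite matrices on $S$ with the following property. Put $\ell(s,t)^2=(t-s)^\top M(s)(t-s)$. Then for $s\ne t$ and $s'\ne t'$,
$$0<d(s,t)<2,\qquad d(s,t)+|\sigma(s)-\sigma(t)|\le C_0|s-t|^H,$$
$$\Big|\log\frac{d(s,t)}{d(s',t')}\Big|\le C_0\Big(|s-s'|+|t-t'|+\Big|\log\frac{\ell(s,t)}{\ell(s',t')}\Big|\Big).$$

For example, the conditions on $d$ hold in any dimension for the covariance $\exp(-|A(s-t)|^{2H})$ with $A$ invertible.

**Constants.** The letter $C$ denotes constants depending only on $\alpha$ and $C_0$ and, where these are used, on $\kappa$ or on the objects in (R1) and (R2). The letter $K$ denotes a quantity of the form $CL^C$. Both may change from line to line. All results are asserted for $\rho\le1/C$.

### 3.2 The Distance to the Oracle Distribution

**Theorem 1.** *Assume (B1)–(B3) and $\Gamma\neq\emptyset$. Then*
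$$\sup_{q\in\mathbb R}\big|\mathbb P[\Omega(q)]-\mathbb P[\mathfrak T(G)\le q]\big|\le K\Big(\rho+\sup_{x\ge0}\Big\{\omega(x)-\frac{x}{K\tau}\Big\}\Big).$$
*If $\omega(x)\le C_0x^\kappa$ for some $\kappa\in(0,1]$, the bound is at most $K(\rho+\tau^{\kappa/(1-\kappa)})$, where $\tau^\infty=0$.*

No continuity of $\mu$ or of the levels is assumed. The last bound is uniform over all $\mu,\mathcal A,\mathcal B$ that satisfy the margin condition. Under (R1) and (R2) we have $\bar\omega(x)\le Cx^H$, so one can take $\kappa=H$.

### 3.3 Honest Estimation of the Quantile

**Definition 4 (Honest Quantile).** For a candidate target $\nu\in\ell^\infty(S)$ put
$$\hat q(\nu)=\inf\big\{q\ge0:\ \hat{\mathbb P}[T_{\hat D_\nu}(\hat G)\le q]\ge1-\alpha\big\}.$$
The honest quantile is
$$\hat q=\sup_{e\in\hat{\mathcal E}}\hat q(\hat\mu-\tau\hat\sigma e).$$

**Theorem 2.** *Assume (B1)–(B3).*

*(a) For every bounded $\mu$ and all $\mathcal A,\mathcal B$,*
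$$\mathbb P[\Omega(\hat q)]\ge1-\alpha-K\rho\qquad\text{and}\qquad\mathbb P[\Omega(\hat q+K\rho)]\ge1-\alpha.$$

*(b) If $\Gamma\ne\emptyset$, then with $\lambda=\bar\omega(K\tau)$,*
$$\mathbb P\big[|\hat q-q_\alpha|>K(\rho+\lambda)\big]\le K\rho,\qquad\big|\mathbb P[\Omega(\hat q)]-(1-\alpha)\big|\le K(\rho+\lambda).\tag{2}$$
*In particular, (2) holds with $\lambda=\tau^\kappa$ if $\bar\omega(x)\le C_0x^\kappa$.*

*(c) Under (R1) and (R2), the bounds (2) hold with*
$$\lambda=\tau^\vartheta,\qquad\vartheta=\min\Big\{1,\frac H{1-H}\Big\}.$$

*Remark 2.* The gain in (c) comes from the constraint on increments. A supremum norm ball around $\hat\mu$ contains candidates that equal a level on a strip of width $\tau$. Our candidates can do so only on a much thinner strip. That strip may still be displaced by about $\tau$, and in a rough way. However, the displacement can be taken in the normal direction, where its roughness changes distances only to second order.

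The proof also gives a rate for the plug-in rule of Sommerfeld, Sain and Schwartzman (2018). Let $\hat\Gamma$ consist of the points $(s,+)$ with $\hat\mu(s)=a(s)$ for some $a\in\mathcal A$ and the points $(s,-)$ with $\hat\mu(s)=b(s)$ for some $b\in\mathcal B$. Let $\hat q_{\rm pl}$ be the smallest $q\ge0$ with $\hat{\mathbb P}[\sup_{\hat\Gamma}\hat G\le q]\ge1-\alpha$.

**Corollary 1.** *Assume (B1)–(B3), (R1) and (R2), and let $\hat\mu-\mu$ be continuous. Then (2) holds for $\hat q_{\rm pl}$ with $\lambda=\tau^\vartheta$.*

Unlike $\hat q$, this rule is not honest; see Remark 4.

## 4 Lower Bounds for SCoRE Sets

All lower bounds arise in one Gaussian model with known covariance. Let $0<H<1$ and
$$S=[-1,2],\quad\mathcal A=\{0,1\},\quad\mathcal B=\emptyset,\quad\hat\mu=\mu+\tau G,\quad\mathbb E[G(s)G(t)]=e^{-|s-t|^{2H}}.$$
By Lemma 1, (B1)–(B3) hold with $\rho=\tau$, $k=L$, $\hat\sigma=\sigma=1$ and $\hat G$ an independent copy of $G$. We consider two targets.

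- The *crossing target* $\mu(s)=s$ satisfies (R1) and (R2). For it we set $\beta=1$.
- The *touching target* is $\mu(s)=-|s|^\beta$, where $\beta>H$.

Both satisfy $\bar\omega(x)\le Cx^\kappa$ with $\kappa=H/\beta$. In this section, constants depend on $\alpha$, $H$ and $\beta$.

**Theorem 3.** *The following statements hold for all small $\tau$.*

*(a) For both targets, $\mathbb P[\Omega(q_\alpha)]\le1-\alpha-\tau^{\kappa/(1-\kappa)}/C$.*

*(b) Let $\tilde q$ be any statistic with $\mathbb P_\nu[\Omega(\tilde q)]\ge1-\alpha$ for every continuous target $\nu$. Then*
$$\mathbb E_\mu\big[(\tilde q-q_\alpha)_+\wedge1\big]\ge\begin{cases}\tau^\vartheta/K&\text{for the crossing target},\\ \tau^\kappa/K&\text{for the touching target}.\end{cases}$$

*(c) Let $J$ be $[0,\tau]$ or $[-\tau,0]$, and let $\hat S\subseteq S$ contain $\{s:\hat\mu(s)-a\in J\text{ for some }a\in\mathcal A\}$. Let $\tilde q$ be the conditional $(1-\alpha)$-quantile of $\sup_{\hat S}\hat G$. For the crossing target,*
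$$\mathbb P[\tilde q\ge q_\alpha+\tau^H/C]\ge1-\tau^2,\qquad\mathbb P[\Omega(\tilde q)]\ge1-\alpha+\tau^H/C.$$

Part (a) shows that the exponent in Theorem 1 is sharp. Part (b) shows that the honest quantile $\hat q+K\tau$ is optimal up to logarithms, in both (b) and (c) of Theorem 2. This lower bound holds at a single fixed target, so it also applies to honest procedures tailored to that target. Part (c) covers the estimated preimages of TRS. Since $\vartheta>H$, they lose a power of $\tau$.

*Remark 3.* Part (b) also restricts honest regions $\tilde{\mathcal U}_a$ of any other shape. Let $\tilde q$ be the smallest $q$ with $\hat{\mathcal U}_{a+q\tau}\subseteq\tilde{\mathcal U}_a$ for all $a$. Then $\Omega(\tilde q)$ occurs whenever the regions $\tilde{\mathcal U}_a$ are correct. So (b) applies to $\tilde q$, provided it is measurable.

*Remark 4.* Take $\mu\equiv0$ in this model. Then $\Omega(q)=\{\sup_SG\le q\}$ and $\hat q_{\rm pl}\le q_\alpha$. The event $\{0<G<q_\alpha\text{ on }S\}$ has positive probability, because constants belong to the Cameron–Martin space. On this event $\hat\Gamma$ is empty for small $\tau$, so $\hat q_{\rm pl}=0$ and coverage fails. The plug-in rule therefore undercovers by a fixed amount.

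## 5 An Application to Functional Means

Suppose that we observe $Y_n=\mu+\sigma\epsilon_n$ for $n=1,\dots,N$, where $C_0^{-1}\le\sigma\le C_0$. The $\epsilon_n$ are independent copies of a centred process $\epsilon$ with the covariance of $G$ and uniformly $d$-continuous paths. Both $\sigma$ and the covariance are unknown.

Let $\hat\mu$ be the sample mean and $\hat\sigma^2=N^{-1}\sum_n(Y_n-\hat\mu)^2$. With independent standard normal multipliers $\xi_n$, let
$$\hat G=N^{-1/2}\sum_n\xi_n(Y_n-\hat\mu)/\hat\sigma.$$

**Proposition 1.** *Suppose that $(S,d)$ has covering numbers at most $(C_0/r)^{C_0}$ for $0<r\le1$, and that*
$$\|\epsilon(s)\pm\epsilon(t)\|_{\psi_2}\le C_0\|\epsilon(s)\pm\epsilon(t)\|_{L^2}\qquad\text{for all }s,t\in S,$$
*where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Then for $N\ge C$, conditions (B1)–(B3) hold with $\rho=\tau=N^{-1/2}$, $k=(\log N)^2$ and a larger constant in place of $C_0$.*

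Theorem 2 now gives the following result.

**Corollary 2.** *In the setting of Proposition 1,*
$$\inf_{\mu,\mathcal A,\mathcal B}\mathbb P[\Omega(\hat q)]\ge1-\alpha-C(\log N)^CN^{-1/2}.$$
*If (R1) and (R2) hold with $H\ge1/2$, then also $|\mathbb P[\Omega(\hat q)]-(1-\alpha)|\le C(\log N)^CN^{-1/2}$.*

## 6 Discussion

For regular crossings and $H\le1/2$, honesty costs nothing in the exponent. The data-driven sets are as accurate as those built from the oracle quantile. If the target only touches a level, honesty has an unavoidable price, and the exponent falls from $\kappa/(1-\kappa)$ to $\kappa$. The same procedure attains the optimal exponent in both situations.

Some questions remain. We have not optimized the logarithmic factors, and the lower bounds are proved on an interval. Level sets that meet the boundary of $S$ are covered by parts (a) and (b) of Theorem 2, but not by part (c). Finally, we give no efficient algorithm for the supremum in Definition 4, although any upper bound for it remains honest.

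## A Auxiliary Lemmata

### A.1 Lemmas on Gaussian Suprema

Call a centred Gaussian process *admissible* if it has unit variance, uniformly continuous paths and covering numbers at most $(\rho r)^{-C}$ for $0<r\le1$, all for its canonical pseudometric. The process $G$ on $I$ and its restrictions are admissible. On $\mathcal G$, so is $\hat G$.

We use Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017). For a centred Gaussian vector $Z\in\mathbb R^p$ with unit variances, $b\in\mathbb R^p$ and $x\ge0$,
$$\mathbb P[Z\le b+x]-\mathbb P[Z\le b]\le x(\sqrt{2\log p}+2).\tag{3}$$

The first lemma collects standard facts.

**Lemma 1.** *Let $G$ be admissible and let $f$ take values in $(-\infty,\infty]$.*

*(i) With probability at least $1-\rho^2$, we have $\|G\|\le C\sqrt L$ and $|G(i)-G(j)|\le C\sqrt L\,(d(i,j)+\rho)$ for all $i,j$.*

*(ii) For $x\ge0$, $\mathbb P[G\le f+x]-\mathbb P[G\le f]\le CL(x+\rho)$.*

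*(iii) For $x\ge0$, $\mathbb P[G\le f+x]\ge\Phi(\Phi^{-1}(\mathbb P[G\le f])+x)$. In particular, if $\mathbb P[G\le f]\ge1-\alpha-x$ and $x\le1/4$, then $\mathbb P[G\le f+Cx]\ge1-\alpha$.*

*Proof.* By Dudley's entropy bound and Gaussian concentration, $\sup_{d(i,j)\le\rho}|G(i)-G(j)|\le C\rho\sqrt L$ with probability at least $1-\rho^2/2$. A union bound over the points and pairs of a $\rho$-net completes (i).

Partition the index set into at most $\rho^{-C}$ cells of diameter at most $2\rho$. Let $\pi$ map each cell to one of its points. On the event in (i), $\|G-G\circ\pi\|\le C\rho\sqrt L$. The event $\{G\circ\pi\le f\}$ consists of one inequality per cell. Hence (3) gives (ii), and also
$$\big|\mathbb P[G\le f]-\mathbb P[G\circ\pi\le f]\big|\le CL\rho.\tag{4}$$

Part (iii) is the Gaussian isoperimetric inequality (Borell, 1975), since the Cameron–Martin unit ball lies in the supremum norm unit ball. ∎

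The point of the next lemma is that its error is linear in $\lambda$.

**Lemma 2.** *Let $G,G'$ be admissible processes on the same index set, with pseudometrics $d,d'$. Suppose that $d'^2\le(1+\lambda)d^2+\lambda^2$, where $\rho\le\lambda\le1$. Then for every $f$,*
$$\mathbb P[G'\le f]^2\ge\mathbb P[G\le f]^2-CL\lambda.$$

*Proof.* Apply (4) with a common refinement of the partitions for $G$ and $G'$. It remains to compare Gaussian vectors $Z,Z'\in\mathbb R^p$, with $\log p\le CL$, at a threshold $b$. We may assume $b\in\mathbb R^p$, since infinite thresholds are either redundant or make both probabilities zero.

Let $\Sigma,\Sigma'$ be the two correlation matrices. Put $Z''=(Z+\lambda\xi)/\sqrt{1+\lambda^2}$, where $\xi$ is an independent standard Gaussian vector. With probability at least $1-\rho$ we have $\|Z''-Z\|\le C\lambda\sqrt L$. So (3) gives
$$\mathbb P[Z''\le b]\ge\mathbb P[Z\le b]-CL\lambda.$$
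The correlation matrix $\Sigma''$ of $Z''$ is nonsingular. For $j\ne l$ it satisfies $1-\Sigma''_{jl}=(1-\Sigma_{jl}+\lambda^2)/(1+\lambda^2)$. The hypothesis therefore implies
$$1-\Sigma'_{jl}\le(1+3\lambda)(1-\Sigma''_{jl}).\tag{5}$$

For $0\le u<1$, let $\Sigma^u=(1-u)\Sigma''+u\Sigma'$. Let $F$ be the distribution function of $N(0,\Sigma^u)$, with partial derivatives $F_j$ and $F_{jl}$ at $b$. For $j\ne l$ we have $F_{jl}\ge0$. If $\Sigma'_{jl}<\Sigma''_{jl}$, then (5) gives $\Sigma''_{jl}-\Sigma'_{jl}\le3\lambda(1-\Sigma^u_{jl})$. Plackett's identity thus yields
$$\partial_uF=\sum_{j<l}(\Sigma'_{jl}-\Sigma''_{jl})F_{jl}\ge-3\lambda\sum_{j<l}(1-\Sigma^u_{jl})F_{jl}.\tag{6}$$

Conditioning on the $j$th coordinate and differentiating gives $F_{jj}=-b_jF_j-\sum_{l\ne j}\Sigma^u_{jl}F_{jl}$. With $\psi(x)=F(b+x\mathbf 1)$, it follows that
$$2\sum_{j<l}(1-\Sigma^u_{jl})F_{jl}=\psi''(0)+\sum_jb_jF_j.$$
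The function $\psi$ is log-concave, so $\psi\psi''\le(\psi')^2\le CL$ by (3). Split the last sum at $b_j=2\sqrt{\log(ep)}$. Using $\sum_jF_j=\psi'(0)$ below this value and $F_j\le e^{-b_j^2/2}$ above it, we get $\sum_jb_jF_j\le CL$.

Multiplying (6) by $2F$ now gives $\partial_u(F^2)\ge-CL\lambda$. Integrate over $u$. As $u\uparrow1$, $F(b)$ tends to $\mathbb P[Z'\le b]$, because the coordinates of $Z'$ have no atoms. ∎

### A.2 A Lemma on the Gaussian Approximation

Put $F_\nu(q)=\mathbb P[T_{D_\nu}(G)\le q]$ and $q(\nu)=\inf\{q\ge0:F_\nu(q)\ge1-\alpha\}$. Here and in Appendix B, $G$ is independent of the data, and probabilities for $G$ are computed with the data held fixed.

**Lemma 3.** *Assume (B1)–(B3).*

*(i) Let $K_1$ be of the form $CL^C$. Then $|\mathbb P[\Omega(q)]-F_\mu(q)|\le K\rho$ for all $q\ge-K_1$.*

*(ii) On $\mathcal G$, $|\hat q(\nu)-q(\nu)|\le K\rho$ for all $\nu\in\ell^\infty(S)$.*

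*Proof.* If $D'\ge(1-x)D$ with $0\le x<1$, then $g-D'\le(1-x)(g-D)+xg$. Hence
$$T_{D'}(g)\le(1-x)T_D(g)+x\|g\|.\tag{7}$$
On $\mathcal G$ this applies to $D_\nu$ and $\hat D_\nu$ in either order, with $x=K\rho$.

For (i), recall that $\|G_N\|\le k$ on $\mathcal G$. By (1) and (7), on $\mathcal G$,
$$T_{D_\mu}(G_N)\le q-K\rho\ \Longrightarrow\ \Omega(q)\ \Longrightarrow\ T_{D_\mu}(G_N)\le q+K\rho.$$
Now apply (B2) and Lemma 1(ii).

For (ii), let $q\ge0$. By (7) and Lemma 1, $|\mathbb P[T_{\hat D_\nu}(G)\le q]-F_\nu(q)|\le K\rho$. By (B3), Lemma 2 applies to $G$ and $\hat G$ in either order with $\lambda=K\rho$. Thus
$$\big|\hat{\mathbb P}[T_{\hat D_\nu}(\hat G)\le q]^2-F_\nu(q)^2\big|\le K\rho.$$
Evaluate this at $q(\nu)$ and at $\hat q(\nu)$, and use Lemma 1(iii). ∎

## B Proofs of the Results in Section 3

### B.1 Proof of Theorem 1

Each point of $\Gamma$ is a $d$-limit of points whose gaps tend to zero. By continuity of the paths,
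$$\mathfrak T(G)\le T_{D_\mu}(G).\tag{8}$$
Conversely, on the event in Lemma 1(i), every $i$ with $x=\Delta_\mu(i)<\infty$ satisfies
$$G(i)-D_\mu(i)\le\mathfrak T(G)+C\sqrt L\,(\omega(x)+\rho)-x/(C_0\tau).$$
By Lemma 1(ii), the asserted bound therefore holds with $F_\mu(q)$ in place of $\mathbb P[\Omega(q)]$. Lemma 3(i) gives the theorem for $q\ge-k-C\sqrt L$. For smaller $q$, both probabilities are at most $K\rho$, since $\inf_I\Delta_\mu=0$.

The last assertion follows by maximizing $C_0x^\kappa-x/(K\tau)$. For $\kappa=1$ the maximum is zero, because $K\tau\le K\rho$ is small. ∎

### B.2 Proof of Theorem 2(a) and (b)

Call $\nu=\hat\mu-\tau\hat\sigma e$, with $e\in\hat{\mathcal E}$, a *candidate*. On $\mathcal G$ the true $\mu$ is a candidate, so Lemma 3(ii) gives
$$\hat q\ge q(\mu)-K\rho.\tag{9}$$
The number $q(\mu)$ is deterministic, $F_\mu(q(\mu))\ge1-\alpha$, and $\Omega(q)$ increases with $q$. The first claim in (a) follows from Lemmas 3(i) and 1(ii). The second follows in the same way, since Lemma 1(iii) gives $F_\mu(q(\mu)+x)\ge1-\alpha+x/C$ for $0\le x\le1$.

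To prove (2) for a given $\lambda$, it suffices to show that, on $\mathcal G$,
$$q(\nu)\le q_\alpha+K(\rho+\lambda)\quad\text{for every candidate }\nu.\tag{10}$$
Indeed, (8) gives $q(\mu)\ge q_\alpha$. Together with (9), (10) and Lemma 3(ii), this yields $|\hat q-q_\alpha|\le K(\rho+\lambda)$ on $\mathcal G$. Then Lemma 3(i), (8) and Lemma 1(ii) give
$$\mathbb P[\Omega(\hat q)]\le\mathbb P[\mathfrak T(G)\le q_\alpha+K(\rho+\lambda)]+K\rho\le1-\alpha+K(\rho+\lambda).$$
The lower bound on the coverage is part (a).

On $\mathcal G$, every candidate satisfies $\|\nu-\mu\|\le K\tau$, so $\Delta_\nu\ge\bar\Delta-K\tau$. Work on the event in Lemma 1(i), and take a sufficiently large $K'$ of the form $CL^C$.

- If $\bar\Delta(i)>K'\tau$, then $D_\nu(i)\ge2\|G\|$, and so $G(i)-D_\nu(i)\le\mathfrak T(G)$.
- If $\bar\Delta(i)\le K'\tau$, then $G(i)\le\mathfrak T(G)+K(\bar\omega(K'\tau)+\rho)$.

Lemma 1(iii) now gives (10) with $\lambda=\bar\omega(K'\tau)$. ∎

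### B.3 Proof of Theorem 2(c)

We verify (10) with $\lambda=\tau^\vartheta$. Under (R1) and (R2), $\mathfrak T(G)$ is the supremum of $G$ over
$$\Gamma_0=\bigcup_{a\in\mathcal A}(Z_a\times\{+\})\ \cup\ \bigcup_{b\in\mathcal B}(Z_b\times\{-\}).$$

**Step 1: The scales.** Work on $\mathcal G$, fix a candidate $\nu$, and put $h=\nu-\mu=\tau\hat\sigma(G_N-e)$. By (B3) and (R2), there is a deterministic $K_1=CL^C$ such that, with $\varepsilon=K_1\tau$,
$$\|h\|\le\varepsilon,\qquad|h(s)-h(t)|\le\varepsilon(|s-t|^H+\rho).$$
We take $K_1$ so large that $|G(s)-G(t)|\le K_1(|s-t|^H+\rho)$ on the event in Lemma 1(i).

The function $h$ need not be continuous, so we use the regularization $\bar h(s)=\inf_{t\in S}\{h(t)+\varepsilon|s-t|^H\}$. It satisfies
$$\|\bar h\|\le\varepsilon,\qquad\|\bar h-h\|\le\varepsilon\rho,\qquad|\bar h(s)-\bar h(t)|\le\varepsilon|s-t|^H.$$

Put $\zeta=\varepsilon^\vartheta+\rho$ and $\delta=C_1\zeta^{1/H}$, where $C_1\ge1$. Then $\zeta\le K(\rho+\tau^\vartheta)$. For any prescribed constant $c_1>0$, we can arrange that
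$$\varepsilon\le\zeta,\qquad\rho\le\delta^H,\qquad\varepsilon\delta^{H-1}\le c_1.\tag{11}$$
For $H<1$, choose $C_1$ large and use $\vartheta/H\le1/(1-H)$. For $H=1$, use that $\varepsilon$ is small. We take $c_1$ sufficiently small for the estimates below.

**Step 2: The displaced level sets.** Fix $c\in\mathcal A\cup\mathcal B$ and put $m=\mu-c$. On a compact neighbourhood of $Z_c$, define the Lipschitz vector field
$$n=\frac{M^{-1}\nabla m}{\langle\nabla m,M^{-1}\nabla m\rangle},\qquad\text{and put}\qquad\Pi(u,t)=u+tn(u).$$
For a small fixed $t_0$, all $u,v\in Z_c$ and $|t|\le t_0$,
$$\partial_t\,m(\Pi(u,t))\ge\tfrac12,\qquad|m(\Pi(u,t))-m(\Pi(v,t))|\le C|t||u-v|.\tag{12}$$
Indeed, the derivative $\langle\nabla m(\Pi(u,t)),n(u)\rangle$ equals $1$ at $t=0$ and is Lipschitz in $(u,t)$, and $m(u)=m(v)=0$.

The tube $\Pi(Z_c\times[-t_0,t_0])$ contains a neighbourhood of $Z_c$. To see this, let $s$ be close to $Z_c$. For $|t|\le t_0$, the contraction $u\mapsto s-tn(u)$ has a fixed point $u(t)$ near $s$, which is continuous in $t$. Since $m(u(t))=m(s)-t+O(t^2)$, some $u(t)$ lies in $Z_c$. Consequently $|m|\ge1/C$ outside the tube.

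By (12) and the intermediate value theorem, for each $u\in Z_c$ we can choose $g(u)\in[-2\varepsilon,2\varepsilon]$ such that
$$u'=\Pi(u,g(u))\quad\text{satisfies}\quad m(u')+\bar h(u')=0.\tag{13}$$
Do this for every $c$. Define an admissible process on $\Gamma_0$ by $G'(u,\pm)=\pm G(u')$.

**Step 3: Only the displaced level sets matter.** Work on the event in Lemma 1(i). Let $s=\Pi(u,t)$ be in the tube and put $x=|t-g(u)|$, so that $|s-u'|\le Cx$.

If $x\ge\delta$, then (11) gives $\varepsilon(|s-u'|^H+\rho)\le Cc_1x$. By (12) and (13), the value $\nu(s)-c(s)=m(s)+h(s)$ then has the sign of $t-g(u)$, and
$$|\nu(s)-c(s)|\ge x/2-Cc_1x\ge x/4.\tag{14}$$
It follows that
$$|G(s)-G(u')|\le Cc_1x/\tau\le|\nu(s)-c(s)|/(\tau\sigma(s)).$$

If $x<\delta$, then $|G(s)-G(u')|\le K\zeta$. Outside the tube, $|\nu-c|/(\tau\sigma)\ge1/(C\tau)\ge2\|G\|$.

Finally, $\Delta_\nu(s,+)\ge\min_{a\in\mathcal A}|\nu(s)-a(s)|$, and likewise for the other sign. These bounds together give
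$$T_{D_\nu}(G)\le\sup_{\Gamma_0}G'+K\zeta.\tag{15}$$

**Step 4: The displacement nearly preserves distances.** We claim that for all $u,v\in\bigcup_cZ_c$,
$$|d(u',v')^2-d(u,v)^2|\le C\zeta\,d(u,v)^2+C\zeta^2.\tag{16}$$
If $u,v$ lie in different sets $Z_c$, then $\ell(u,v)$ is bounded below. Since $|u-u'|+|v-v'|\le C\varepsilon$, the claim follows from (R2).

Now let $u\ne v$ lie in the same $Z_c$. Write $|y|_u^2=y^\top M(u)y$, and put
$$r=|v-u|_u,\qquad r'=|v'-u'|_u,\qquad\gamma=g(v)-g(u).$$
Then $\ell(u,v)=r$ and $\ell(u',v')=(1+O(\varepsilon))r'$. We decompose
$$v'-u'=(v-u)+\gamma n(u)+g(v)(n(v)-n(u)).$$
The last term is $O(\varepsilon r)$. Since $m(u)=m(v)=0$, Taylor's formula gives $\langle v-u,\nabla m(u)\rangle=O(r^2)$. By the definition of $n$, this means that $(v-u)^\top M(u)n(u)=O(r^2)$. As $|\gamma|\le4\varepsilon$, we obtain
$$r'^2=(1+O(\varepsilon))\big(r^2+\gamma^2|n(u)|_u^2\big).$$
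In particular $r\le2r'$. By (12) and (13),
$$|\gamma|/2\le|m(\Pi(u,g(v)))-m(u')|\le|\bar h(v')-\bar h(u')|+C\varepsilon r\le C\varepsilon r'^H.$$
Combining the last two displays gives
$$(1-C\varepsilon)r^2\le r'^2\le(1+C\varepsilon)r^2+C\varepsilon^2r'^{2H}.\tag{17}$$

If $r'\le\delta$, both squared distances on the left of (16) are at most $C\delta^{2H}\le C\zeta^2$.

If $r'>\delta$, then $\varepsilon^2r'^{2H-2}\le c_1^2$ by (11). So (17) gives $|\log(r'/r)|\le C(\varepsilon+\varepsilon^2r'^{2H-2})$. By (R2), the same bound holds for $|\log(d(u',v')/d(u,v))|$. Since $d(u',v')\le Cr'^H$, we conclude that
$$|d(u',v')^2-d(u,v)^2|\le C\varepsilon\,d(u,v)^2+C\varepsilon^2r'^{4H-2}.$$
For $H\ge1/2$, the last term is at most $C\varepsilon^2\le C\zeta^2$. For $H<1/2$, it is at most $C\varepsilon^2\delta^{4H-2}\le C\delta^{2H}\le C\zeta^2$. This proves (16).

**Step 5: Conclusion.** For indices of opposite sign, the squared canonical distance is $4-d(u,v)^2$. This is bounded below, by (R2) and compactness. Hence (16) extends to all pairs in $\Gamma_0$. Lemma 2 therefore applies to $G|_{\Gamma_0}$ and $G'$, in either order, with parameter $C\zeta$. It gives
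$$\mathbb P\big[\sup_{\Gamma_0}G'\le q_\alpha\big]\ge1-\alpha-K\zeta.$$
By (15) and Lemma 1(iii), $q(\nu)\le q_\alpha+K\zeta$. No constant depends on $\nu$, so (10) follows. ∎

### B.4 Proof of Corollary 1

Apply the preceding proof to the candidate $\nu=\hat\mu$. By (14) and the bound outside the tube, every zero of $\hat\mu-c$ is within $C\delta$ of some $u'$ with $u\in Z_c$. Conversely, $\hat\mu-c$ changes sign between the points $\Pi(u,g(u)\pm\delta)$. So every such $u'$ is within $C\delta$ of a zero.

On the event in Lemma 1(i), it follows that $|\sup_{\hat\Gamma}G-\sup_{\Gamma_0}G'|\le K\zeta$. Apply Lemma 2 in both directions, first to $G|_{\Gamma_0}$ and $G'$, and then to $G$ and $\hat G$. Lemma 1(iii) gives $|\hat q_{\rm pl}-q_\alpha|\le K\zeta$ on $\mathcal G$. The coverage bound follows from Theorem 1 with $\kappa=H$ and Lemma 1(ii). ∎

## C Proofs of the Results in Section 4

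Regard $G$ as a stationary process on $\mathbb R$. We first show that, for fixed $q$, small $\delta>0$, $|y|\le1/2$ and either sign,
$$\mathbb P\big[G(0)\le q,\ G(1+y)\le q,\ G(\pm\delta)>q+\delta^H\big]\ge\delta^H/C.\tag{18}$$
Put $V=(G(\pm\delta)-G(0))/\delta^H$. As $\delta\to0$, its variance tends to $2$. Its covariances with $G(0)$ and $G(1+y)$ are $O(\delta^H)$ and $O(\delta^{1-H})$. So the density of $(G(0),G(1+y),V)$ is uniformly bounded below on compact sets. The event in (18) occurs when this vector lies in $[q-\delta^H,q]\times[q-1,q]\times[3,4]$, which proves (18).

For the crossing target, put $\Psi(y)=\mathbb P[G(0)\le q_\alpha,\ G(1+y)\le q_\alpha]$. Then $\Psi(0)=1-\alpha$, and Plackett's identity gives
$$-C\le\Psi'(y)\le-1/C\qquad\text{for }|y|\le1/2.\tag{19}$$

### C.1 Proof of Theorem 3(a)

Take $\delta=\tau^{1/(\beta-H)}$, so that $D_\mu(-\delta,+)=\delta^H$. By (1), coverage requires both $\mathfrak T(G)\le q_\alpha$ and $G(-\delta)\le q_\alpha+\delta^H$. The first event has probability $1-\alpha$. By (18), the second condition removes probability at least $\delta^H/C$, and $\delta^H=\tau^{\kappa/(1-\kappa)}$. ∎

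### C.2 Proof of Theorem 3(b)

We construct targets $\mu_t$ that are hard to distinguish from $\mu$ but need a larger quantile. Averaging over $t$ rules out a procedure that raises its quantile only on a small, well-chosen event.

**Step 1: The alternatives.** The spectral density of $G$ is the symmetric stable density of index $2H$. It is bounded below by $(1+|z|)^{-1-2H}/C$. So the Cameron–Martin norm satisfies
$$\|f|_S\|_{\mathcal H}^2\le C\int|\mathcal Ff(z)|^2(1+|z|)^{1+2H}\,dz,$$
where $\mathcal F$ is the Fourier transform. In particular, smooth functions on $S$ have finite norm. Moreover, $\|\varphi((\cdot-x)/\delta)\|_{\mathcal H}\le C\delta^{-H}$ for fixed $\varphi\in C_c^\infty$ and $\delta\le1$.

Let $w=L^{-1/2}$ and $t\in[w,2w]$. Write $\mathbb P_t$ for the law under $\mu_t$ and $\mathbb P_0$ for the law under $\mu$.

*Crossing target.* Choose $\varphi\in C_c^\infty(-2,2)$ with $\varphi(x)=x$ on $[-1,1]$. Choose $\chi\in C_c^\infty(1/2,3/2)$ with $\chi=1$ near $1$. With $\delta=(w\tau)^{1/(1-H)}$, put
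$$\mu_t(s)=s-\tau t-\delta\varphi\big((s-\tau t)/\delta\big)-\tau w\chi(s).$$
This function vanishes at $\tau t$ and $\tau t-\delta$, and equals $1$ at $1+\tau t+\tau w$. Define
$$X_t=\tau^{-1}\max\{\hat\mu(\tau t),\ \hat\mu(\tau t-\delta),\ \hat\mu(1+\tau t+\tau w)-1\},\qquad\lambda=(\delta^H+\tau w)/C.$$

*Touching target.* Put $\mu_t=\mu+\tau t$. This function vanishes at $\pm x_t$, where $x_t=(\tau t)^{1/\beta}$. Define
$$X_t=\tau^{-1}\max\{\hat\mu(x_t),\hat\mu(-x_t)\},\qquad\lambda=(\tau w)^\kappa/C.$$

In both cases $\|(\mu_t-\mu)/\tau\|_{\mathcal H}\le Cw$. By stationarity, (18) and (19), a sufficiently large $C$ in the definition of $\lambda$ gives
$$\mathbb P_t[X_t\le q_\alpha]\le1-\alpha-\lambda.$$

**Step 2: A consequence of honesty.** Under $\mu_t$, coverage implies $X_t\le\tilde q$. Hence $\mathbb P_t[X_t\le\tilde q]\ge1-\alpha$. Under $\mathbb P_t$, the variable $X_t$ is the maximum of at most three standard normal variables, so its density is at most $2$. The event
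$$A_t=\{q_\alpha+\lambda/4<X_t\le\tilde q\}$$
therefore satisfies $\mathbb P_t[A_t]\ge\lambda/2$.

By the Cameron–Martin theorem, $\log(d\mathbb P_t/d\mathbb P_0)$ has law $N(v/2,v)$ under $\mathbb P_t$, where $v\le C/L$. It exceeds a suitable constant with probability at most $\tau^2$. Since $\tau^2=o(\lambda)$, we get
$$\mathbb P_0[A_t]\ge\lambda/C\qquad\text{for all }t\in[w,2w].\tag{20}$$

**Step 3: Averaging.** Under $\mathbb P_0$, on the event in Lemma 1(i), we claim that
$$|X_t-X_{t'}|\ge|t-t'|/2-K\lambda\qquad\text{for all }t,t'\in[w,2w].\tag{21}$$
Put $x=|t-t'|$. For the crossing target,
$$X_t=t+\max\{G(\tau t),\ G(\tau t-\delta)-\delta/\tau,\ G(1+\tau t+\tau w)+w\}.$$
Thus $|X_t-X_{t'}|\ge x-K((\tau x)^H+\tau)$. Young's inequality gives $K(\tau x)^H\le x/2+K\tau^{H/(1-H)}$, and (21) follows. For the touching target, $X_t=-t+\max\{G(x_t),G(-x_t)\}$. Thus $|X_t-X_{t'}|\ge x-K\tau^\kappa$, and (21) follows again.

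Let $Y=(\tilde q-q_\alpha)_+\wedge1$, and consider the set of $t\in[w,2w]$ for which $A_t$ occurs. It is empty unless $Y>\lambda/4$. When it is nonempty and (21) holds, its Lebesgue measure is at most
$$\min\{w,\ 2(\tilde q-q_\alpha)+K\lambda\}\le2Y+K\lambda\le KY.$$
Integrating (20) over $t$ gives $w(\lambda/C-\tau^2)\le K\,\mathbb E_0Y$. Hence $\mathbb E_0Y\ge\lambda/K$, which is the assertion for both targets. ∎

### C.3 Proof of Theorem 3(c)

Work on the event in Lemma 1(i). For $a\in\{0,1\}$ and uniformly in $|s-a|\le C\tau\sqrt L$,
$$(\hat\mu(s)-a)/\tau=(s-a)/\tau+G(a)+o(1).$$
So $\hat S$ contains points $s_0$, $s_0+\tau/2$ and $s_0+1+y$ with $|y|\le C\tau\sqrt L$. By stationarity, (18), (19) and the density bound used above, for $x\ge0$,
$$\hat{\mathbb P}\big[\sup_{\hat S}\hat G\le q_\alpha+x\big]\le1-\alpha+C\tau\sqrt L-\tau^H/C+2x.$$
Since $H<1$, this proves $\tilde q\ge q_\alpha+\tau^H/C$. Theorem 1 and Lemma 1(iii) then give
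$$\mathbb P[\Omega(\tilde q)]\ge1-\alpha+\tau^H/C-K\tau^\vartheta.$$
The claim follows because $\vartheta>H$. ∎

## D Proofs of the Results in Section 5

We use the following result of Lopes and Masini (2026). Let $X_1,\dots,X_N$ be i.i.d. centred vectors in $\mathbb R^p$ whose coordinates have unit variance and $\psi_2$-norm at most $C_0$. Let $Z$ be centred Gaussian with the same covariance matrix, which may be singular. Then
$$\sup_{R\text{ rectangle}}\Big|\mathbb P\Big[N^{-1/2}\sum_nX_n\in R\Big]-\mathbb P[Z\in R]\Big|\le\frac{C(\log(pN))^C}{\sqrt N}.\tag{22}$$

*Proof of Proposition 1.* Condition (B1) is immediate.

By chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4), the variable $\sup_{d(s,t)\le r}|\epsilon(s)-\epsilon(t)|$ has $L^2$-norm at most $Cr^{3/4}$. Summing over dyadic $r$ gives
$$|\epsilon_n(s)-\epsilon_n(t)|\le V_n\,d(s,t)^{1/2},\qquad\mathbb EV_n^2\le C.$$
With probability at least $1-C/N$, we have $\sum_nV_n^2\le N^2$. Let $\pi$ project $S$ onto an $N^{-6}$-net with at most $N^C$ points. On the same event, $\max_n\|\epsilon_n-\epsilon_n\circ\pi\|\le N^{-2}$.

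Put $W=N^{-1/2}\sum_n\epsilon_n$ and $\hat s=\hat\sigma/\sigma$. For $i,j\in I$, let $\hat v(i,j)$ be the sample variance of $\epsilon_n(i)-\epsilon_n(j)$. Apply the sub-Gaussian tail bound and Bernstein's inequality to all pairs of signed net points. Extend the bounds to $I$ by the preceding paragraph. With probability at least $1-C/N$, for all $i,j\in I$,
$$|W(i)-W(j)|\le C\sqrt L\,(d(i,j)+\tau),\qquad|\hat v(i,j)-d(i,j)^2|\le C\sqrt L\,\tau\,d(i,j)^2+CN^{-2}.$$
Taking $i=(s,+)$ and $j=(s,-)$ gives $\|W\|\le C\sqrt L$ and $\|\hat s-1\|\le C\sqrt L\,\tau$. Hence $G_N=W/\hat s$ satisfies $\|G_N-W\|\le CL\tau$.

The bootstrap pseudometric is given by
$$\hat d(i,j)^2=\frac{\hat v(i,j)-(\hat s(i)-\hat s(j))^2}{\hat s(i)\hat s(j)}.$$
It follows that $|\hat d^2-d^2|\le CL\tau(d^2+\tau)$. Therefore $\|G_N\|\le C\sqrt L$ and $|G_N(s)-G_N(t)|\le CL(\hat d(s,t)+\tau)$. So $G_N\in\hat{\mathcal E}$ for $N\ge C$. On $S\times S$ we also have $\hat d^2\le C\hat v\le CNd$, which gives the covering bound for $\hat d$. This proves (B3).

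Finally, $\|G_N-W\circ\pi\|\le K\tau$ and $\|G-G\circ\pi\|\le K\tau$, each with probability at least $1-C/N$. The event $\{W\circ\pi\le f\text{ on }I\}$ says that the values of $W$ on the net lie in a rectangle. So (22) and Lemma 1(ii) give (B2). ∎
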